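# Plug-in Estimation of the Local Variance Function and the Flatness of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study local averaging of $Y_i^2-m_n^2(X_i)$ as an estimate of the local variance function, where the regression estimate $m_n$ is computed from the same sample. The response is bounded, the design distribution is arbitrary with compact support, the outer step uses a randomly shifted cubic partition, and $m_n$ smooths on a finer scale. The asymptotic variance exceeds that of the local average of the true squared errors by a term which measures how unequally $m_n$ uses the observations. For the naive kernel, this term vanishes for all bounded responses along a set of bandwidths of logarithmic density one if and only if the design is flat at almost all scales. Every density has this property, and no Ahlfors regular design of non-integer dimension has it. For Ahlfors regular designs, under Lipschitz and bandwidth conditions, a corresponding term appears in the $L_2$-risk.

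*Key words:* local variance function, local averaging, plug-in estimate, singular design, hubs, tangent measures, Marstrand's theorem.

## 1 Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Throughout, $Y$ is bounded and the distribution $\mu$ of $X$ has compact support $S^*$. With $m(x)=\boldsymbol E\{Y|X=x\}$ and $\varepsilon=Y-m(X)$ we write
$$\sigma^2(x)=\boldsymbol E\{\varepsilon^2|X=x\},\qquad m_3(x)=\boldsymbol E\{\varepsilon^3|X=x\},\qquad \tau^2(x)=\boldsymbol{Var}\{\varepsilon^2|X=x\}.$$

Following a suggestion of Kohler [10], Ferrario [5] estimates the local variance $\sigma^2$ in two steps, without splitting the sample. The inner step computes local averages $m_n(X_i)=\sum_jW_{ij}Y_j$. The outer step averages the variables $Z_{n,i}=Y_i^2-m_n^2(X_i)$. For a partition in the outer step the estimate is
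$$\sigma_n^2(x)=\frac1{N_n(x)}\sum_{i:\,X_i\in A_n(x)}Z_{n,i},\tag{1}$$
where $A_n(x)$ is the cell containing $x$, $N_n(x)$ is the number of $X_i$ in it, and $0/0:=0$. In [5] such estimates are shown to be universally consistent, and the rate $n^{-2/(d+2)}$ is obtained under Lipschitz conditions. The argument treats $m_n^2(X_i)-m^2(X_i)$ as a measurement error and therefore gives upper bounds only.

We ask what the plug-in step really costs, and for which designs it costs nothing. There are two natural benchmarks, both requiring knowledge of $m$. In (1), replace $Z_{n,i}$ by $\varepsilon_i^2$ to get $\tilde\sigma_n^2$, and by $Y_i^2-m^2(X_i)$ to get $\hat\sigma_n^2$.

The answer depends on the geometry of $\mu$. Let $S_{x,h}$ be the closed ball with center $x$ and radius $h$, and put
$$D_h(y)=\int_{S_{y,h}}\frac{\mu(dx)}{\mu(S_{x,h})},\qquad H(h)=\int(D_h-1)^2\,d\mu.\tag{2}$$
For the naive kernel with bandwidth $h$, $D_h(y)$ is the population version of the total weight which an observation at $y$ receives in all the fitted values. Its mean is 1. Points of large total weight are called hubs (compare Radovanović et al. [16]), and we call $H$ the hubness of the design.

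If the inner bandwidth $h_n$ is small compared with the outer cells and $nh_n^d\to\infty$, we show that the standardized variance of (1) is
$$\int\tau^2d\mu+4\int m^2\sigma^2(D_{h_n}-1)^2d\mu+o(1).$$
The first term is the standardized variance of $\tilde\sigma_n^2$. Our main result is that the logarithmic average of $H$ tends to zero if and only if, at most points and most scales, $\mu$ looks like Lebesgue measure on an affine subspace. No regularity of $\mu$ is assumed.

For smooth design densities, the asymptotics of variance function estimates are well understood. See Härdle and Tsybakov [7] for the difference of two regression estimates, and Ruppert et al. [17] and Fan and Yao [4] for smoothed squared residuals, which behave as if $m$ were known. Minimax rates are studied by Wang et al. [19] and Shen et al. [18], and for constant variance by Aronow and Lopatto [2] and Dobriban et al. [3]. These works concern equidistant designs or designs with densities. Lin et al. [11] prove, also for densities, that the normalized number of nearest neighbor matches of an observation converges to a density ratio. The function $D_h$ occurs in the work of Aldaz [1] on averaging operators, where its supremum is bounded.

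Our geometric theorem is related to the theorems of Marstrand [12] and Preiss [15]. They assume that $\mu(S_{x,h})/h^s$ has a positive finite limit almost everywhere, and conclude that $s$ is an integer and that $\mu$ is rectifiable. We assume neither a dimension nor the existence of densities, and we obtain flatness on average over the scales. The Taylor expansion in Lemma 3.4 goes back to these papers (see also Kirchheim and Preiss [9] and Mattila [13], Chapter 14). The random blow-ups in Lemma 3.3 follow Mörters and Preiss [14] and Hochman [8]. To our knowledge, neither the variance formula for arbitrary designs nor the equivalence of vanishing hubness and flatness has been given before.

Section 2 derives the variance formula. Section 3 characterizes the designs without hubs and determines how large the hubness can be. Section 4 treats the $L_2$-risk. The letter $c$ denotes constants which may change from line to line.

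## 2 Variance of the Plug-in Estimate

In the outer step we use cubes of side length $g_n$. The grid is shifted by $g_n\zeta$, where $\zeta$ is uniform on $[0,1]^d$ and independent of the sample. The shift prevents $\mu$ from concentrating near the cell boundaries. The inner weights are of one of three types:

- **(P)** partitioning weights for a fixed grid of cubes with side length $h_n$;
- **(K)** naive kernel weights $W_{ij}=1_{\{\|X_i-X_j\|\le h_n\}}/n_i$, where $n_i$ is the number of sample points in $S_{X_i,h_n}$;
- **(N)** $k_n$-nearest neighbor weights, where $X_i$ is its own first neighbor and ties have probability 0.

We assume $g_n\to0$ and
$$h_n/g_n\to0,\quad nh_n^d\to\infty\quad\text{for (P), (K)};\qquad k_n\to\infty,\quad k_n/(ng_n^d)\to0\quad\text{for (N)}.\tag{3}$$
Put $T_j=\sum_iW_{ij}$ and $\mathcal X_n=(\zeta,X_1,\dots,X_n)$. The standardized variance is
$$\mathcal V_n=\boldsymbol E\int N_n(x)\,\boldsymbol{Var}\{\sigma_n^2(x)|\mathcal X_n\}\,\mu(dx).$$

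**Theorem 2.1** *Let $Y$ be bounded, let $\mu$ have compact support, and assume $g_n\to0$ and (3). Then*
$$\mathcal V_n=\int\tau^2d\mu+4\boldsymbol E\{m^2(X_1)\sigma^2(X_1)(T_1-1)^2\}+o(1).$$
*For (P) the second term is zero. For (K) it can be replaced by $4\int m^2\sigma^2(D_{h_n}-1)^2d\mu$. (Variance of the plug-in estimate for arbitrary designs)*

Two covering facts will be used repeatedly. First, if $B$ has diameter at most $h$, then $\int_B\mu(dx)/\mu(S_{x,h})\le1$. Summing over cubes of diameter $h$ gives, for nonincreasing $\phi\ge0$ and every $z$,
$$\int\phi\Big(\frac{\|x-z\|}h\Big)\frac{\mu(dx)}{\mu(S_{x,h})}\le c\sum_{l\ge0}(l+1)^{d-1}\phi(l),\tag{4}$$
where $c$ depends only on $d$.

Second, let $\kappa=\kappa_d$ be the largest number of points in $S_{0,1}$ with all mutual distances greater than 1. Then (Aldaz [1])
$$D_h\le\kappa.\tag{5}$$
To see this, choose $x_1\in B=S_{y,h}\cap S^*$ minimizing $\mu(S_{x,h})$ up to a factor $1+\eta$. The set $B\cap S_{x_1,h}$ contributes at most $1+\eta$ to $D_h(y)$. Remove it from $B$ and repeat. The procedure stops after at most $\kappa$ steps, and $\eta>0$ is arbitrary.

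The proof of Theorem 2.1 rests on two lemmas.

**Lemma 2.2** *Under the assumptions of Theorem 2.1, $\max_jT_j\le c$ almost surely, and*
$$\boldsymbol E\sum_{i,j}W_{ij}^2=o(n),\qquad \boldsymbol E\sum_{i,j}W_{ij}\min\{1,\|X_i-X_j\|/g_n\}=o(n).\tag{6}$$
*For (K), moreover, $\boldsymbol E|T_1-D_{h_n}(X_1)|\to0$. In this case the condition $nh_n^d\to\infty$ can be weakened to*
$$q_n:=\int\frac{\mu(dx)}{n\mu(S_{x,h_n})}\to0.$$

**Proof** For (P) we have $T_j=1$. The first sum in (6) is the number of nonempty inner cells, which is $O(h_n^{-d})$. The second is at most $n\sqrt d\,h_n/g_n$.

For (N), the bound on $T_j$ is Stone's lemma ([6], Corollary 6.1), and the first sum equals $n/k_n$. Cover $S^*$ by $c(\eta g_n)^{-d}$ cubes of diameter $\eta g_n$. Only $O(k_ng_n^{-d})=o(n)$ sample points lie in cubes with fewer than $k_n$ points. Every other sample point has all its neighbors within distance $\eta g_n$. Since $\eta$ is arbitrary, (6) follows.

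For (K), the first covering fact gives $q_n\le c/(nh_n^d)$. The bound $T_j\le\kappa$ is (5) for the empirical measure, and the second sum in (6) is at most $nh_n/g_n$. Write $F(x)=\mu(S_{x,h_n})$. Given $X_1$, the variable $n_1-1$ is binomial with parameters $n-1$ and $F(X_1)$. Hence
$$\boldsymbol E\{1/n_1\}\le q_n,\qquad \boldsymbol E\Big|1-\frac{n_1}{nF(X_1)}\Big|\le q_n+\sqrt{q_n}.$$
The first inequality completes the proof of (6). Now put
$$T_j'=\frac1n\sum_i\frac{1_{\{\|X_i-X_j\|\le h_n\}}}{F(X_i)}.$$
Since $\sum_j|T_j-T_j'|\le\sum_i|1-n_i/(nF(X_i))|$, we get $\boldsymbol E|T_1-T_1'|\to0$. Given $X_1$, the summands of $T_1'$ with $i\ge2$ are independent with mean $D_{h_n}(X_1)$, and their unconditional second moment is $nq_n$. Therefore $\boldsymbol E|T_1'-D_{h_n}(X_1)|\le q_n+\sqrt{q_n}+1/n$. ■

For an outer cell $A$ we abbreviate $X_i\in A$ by $i\in A$. Let $N_A$ be the number of these indices, and put
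$$v_A=\boldsymbol{Var}\Big\{\sum_{i\in A}Z_{n,i}\Big|\mathcal X_n\Big\},\qquad \tilde v_A=\sum_{i\in A}\tau^2(X_i),\qquad p_A=4\sum_{i\in A}m^2(X_i)\sigma^2(X_i)(T_i-1)^2.$$

**Lemma 2.3** *Assume $g_n\to0$, $\max_jT_j\le c$ and (6). Then $v_A,\tilde v_A,p_A\le cN_A$, and*
$$\boldsymbol E\sum_A|v_A-\tilde v_A-p_A|=o(n).$$

**Proof** Let $f$ be bounded and measurable. Approximate it within $\eta$ in $L_1(\mu)$ by a bounded uniformly continuous function. In $\boldsymbol E\sum_{i,j}W_{ij}|f(X_i)-f(X_j)|$ the approximation error contributes at most $c\eta n$, because the row and column sums of $W$ are bounded. The continuous part contributes $o(n)$ by (6). Thus
$$\boldsymbol E\sum_{i,j}W_{ij}|f(X_i)-f(X_j)|=o(n).\tag{7}$$
Define
$$r_{A,j}(f)=\sum_iW_{ij}\big(1_A(X_j)f(X_j)-1_A(X_i)f(X_i)\big).$$
Given the sample, the shifted grid separates $X_i$ from $X_j$ with probability at most $d\min\{1,\|X_i-X_j\|/g_n\}$. So (6) and (7) yield
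$$\boldsymbol E\sum_A\sum_j|r_{A,j}(f)|=o(n).\tag{8}$$

Put $\bar m_i=\sum_jW_{ij}m(X_j)$. Up to an $\mathcal X_n$-measurable term, $\sum_{i\in A}Z_{n,i}$ equals $\Gamma_A+\Gamma_A'$, where
$$\Gamma_A=\sum_{j\in A}\big(\varepsilon_j^2+2m(X_j)(1-T_j)\varepsilon_j\big),\qquad 
\Gamma_A'=2\sum_jb_{A,j}\varepsilon_j-\sum_{i\in A}\Big(\sum_jW_{ij}\varepsilon_j\Big)^2,$$
$$b_{A,j}=r_{A,j}(m)+\sum_{i\in A}W_{ij}\big(m(X_i)-\bar m_i\big).$$
We have $|b_{A,j}|\le c$ and $\sum_j|b_{A,j}|\le cN_A$. By (7) and (8), $\boldsymbol E\sum_{A,j}|b_{A,j}|=o(n)$.

The quadratic form in $\Gamma_A'$ has the matrix $B=W_A^TW_A$, where $W_A$ consists of the rows $i\in A$ of $W$. Its conditional variance is at most $c\operatorname{tr}(B^2)\le c\|W\|^2\operatorname{tr}B$. The operator norm satisfies $\|W\|^2\le\max_jT_j$, since the rows sum to 1. Hence
$$\boldsymbol{Var}\{\Gamma_A'|\mathcal X_n\}\le c\sum_j|b_{A,j}|+c\sum_{i\in A}\sum_jW_{ij}^2.$$
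This is at most $cN_A$, and its sum over $A$ has expectation $o(n)$. Finally,
$$\boldsymbol{Var}\{\Gamma_A|\mathcal X_n\}=\tilde v_A+p_A+4\sum_{j\in A}(mm_3)(X_j)(1-T_j)\le cN_A,$$
and the last sum equals $-\sum_jr_{A,j}(mm_3)$. The assertion follows from (8) and the Cauchy–Schwarz inequality. ■

**Proof of Theorem 2.1** We have $\mathcal V_n=\boldsymbol E\sum_A\mu(A)v_A/N_A$. Replacing $\mu(A)$ by $N_A/n$ causes an error of at most
$$c\,\boldsymbol E\sum_A|\mu(A)-N_A/n|\le c\,(ng_n^d)^{-1/2}\to0.$$
Now apply Lemmas 2.2 and 2.3 and use exchangeability. ■

**Remark 2.1** The same replacement shows that the standardized variances of $\tilde\sigma_n^2$ and $\hat\sigma_n^2$ converge to $\int\tau^2d\mu$ and $\int(\tau^2+4mm_3+4m^2\sigma^2)d\mu$, respectively. Suppose that $m_3=0$ and $\int m^2\sigma^2d\mu>0$. Then an inner partition gives, for every design, a strictly smaller asymptotic variance than inserting the true $m$.

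## 3 Designs without Hubs

From now on the inner weights are of type (K). For $x\in S^*$ let $\pi_{x,h}$ be the distribution of $(X-x)/h$ given $X\in S_{x,h}$. For a linear subspace $V$ of dimension $k\in\{0,\dots,d\}$ let $\pi_V$ be the uniform distribution on $V\cap S_{0,1}$. With the Wasserstein distance $\mathcal W_1$ put
$$\alpha(x,h)=\inf_V\mathcal W_1(\pi_{x,h},\pi_V),\qquad\bar\alpha(h)=\int\alpha(x,h)\,\mu(dx).$$
The subspace and its dimension may depend on $x$ and $h$. For a compact interval $I\subset(0,\infty)$ write
$$|I|=\int_I\frac{dh}h,\qquad\langle f\rangle_I=\frac1{|I|}\int_If(h)\frac{dh}h.$$
We call $\mu$ *flat at almost all scales* if $\langle\bar\alpha\rangle_{[a,1]}\to0$ as $a\to0$.

**Theorem 3.1** *Let $\mu$ be a probability measure on $\mathbb R^d$ with compact support.*

*(a) For all $h>0$, $H(h)\le c\sqrt{\bar\alpha(2h)}$, where $c$ depends only on $d$.*

*(b) For every $\epsilon>0$ there are $\delta>0$ and $\Lambda<\infty$, depending only on $d$ and $\epsilon$, such that $|I|\ge\Lambda$ and $\langle H\rangle_I\le\delta$ imply $\langle\bar\alpha\rangle_I\le\epsilon$.*

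*In particular, $\langle H\rangle_{[a,1]}\to0$ as $a\to0$ if and only if $\mu$ is flat at almost all scales. (Characterization of the designs without hubs)*

The average in (b) cannot be dropped. For the middle-third Cantor distribution, almost every ball of radius $3^{-l}$ coincides with a cylinder of level $l$ up to a null set, so $H(3^{-l})=0$ for all $l$.

Part (b) needs three lemmas, in which constants depend only on $d$. The first shows that neighboring balls have nearly equal measure when there are no hubs. Put
$$\Delta(h)=\iint1_{\{\|x-y\|\le h\}}\Big|\frac1{\mu(S_{x,h})}-\frac1{\mu(S_{y,h})}\Big|\,\mu(dx)\mu(dy)\le2.$$

**Lemma 3.2** *For all $h>0$ and $M\ge2$,*
$$\Delta(h)^2\le\frac2M+c\sqrt{H(h)}\,\log M.$$

**Proof** Write $F(x)=\mu(S_{x,h})$. The probability measure
$$Q(dx,dy)=1_{\{\|x-y\|\le h\}}F(x)^{-1}\mu(dx)\mu(dy)$$
has marginals $\mu$ and $D_h\mu$. Let $Q^*$ be its image under $(x,y)\mapsto(y,x)$. Then $\Delta(h)$ is the $L_1$-distance between $Q$ and $Q^*$, and Pinsker's inequality gives
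$$\tfrac12\Delta(h)^2\le\int\big(\log F(y)-\log F(x)\big)\,dQ.$$
Write $\log F=a-w$, where
$$a(x)=\log\int e^{-\|x-z\|/(Mh)}\mu(dz).$$
The function $a$ has Lipschitz constant $1/(Mh)$. Therefore the right-hand side above equals
$$\int\big(a(y)-a(x)\big)\,dQ-\int(D_h-1)w\,d\mu\le\frac1M+\sqrt{H(h)}\,\|w\|_{L_2(\mu)}.$$
We have $w\ge-1/M$. By Fubini's theorem and (4), $\int e^wd\mu\le cM^d$. So $\mu\{w>\log(cM^d)+t\}\le e^{-t}$, and $\|w\|_{L_2(\mu)}\le c\log M$. ■

We now pass to blow-ups. For a nonzero measure $\nu$ with $\int(1+\|z\|)^{-d-1}\nu(dz)<\infty$ put
$$U_\nu(y,t)=\int e^{-\|z-y\|^2/(2t^2)}\nu(dz).$$
Let $\nu_{y,t}$ be the image of $\nu$ under $z\mapsto(z-y)/t$, divided by $U_\nu(y,t)$.

Let $\mathcal N$ be the set of such measures with $U_\nu(0,1)=1$. We give it the topology of weak convergence of the finite measures $(1+\|z\|)^{-d-1}\nu(dz)$. Then $\mathcal N$ is a Polish space, the map $(\nu,y,t)\mapsto\nu_{y,t}$ is continuous, and $(\nu_{y,t})_{y',t'}=\nu_{y+ty',tt'}$.

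Let $\mu_l$ be compactly supported probability measures with hubness $H_l$, and let $I_l$ be intervals with $|I_l|\to\infty$. Denote by $\mathcal P_l$ the distribution of $(\mu_l)_{x,h}\in\mathcal N$ when $(x,h)$ is drawn from $\mu_l(dx)\,dh/(|I_l|h)$ with $h\in I_l$.

**Lemma 3.3** *A subsequence of $(\mathcal P_l)$ converges weakly to a distribution $\mathcal P$ on $\mathcal N$ which is invariant under all maps $\nu\mapsto\nu_{0,t}$. Let $\mathcal S\subset\mathcal N$ be the support of $\mathcal P$. For all $\nu\in\mathcal S$ and $y\in\operatorname{supp}\nu$:*

*(i) $\nu_{y,t}\in\mathcal S$ for all $t>0$;*

*(ii) if $\langle H_l\rangle_{I_l}\to0$, then $\nu(S_{y,u})=\nu(S_{0,u})$ for almost all $u>\|y\|$.*

**Proof** For every $\mu$ we have $U_\mu(x,h)\ge e^{-1/2}\mu(S_{x,h})$. So (4) gives
$$\iint(1+\|z\|)^{-d-1/2}\,\nu(dz)\,\mathcal P_l(d\nu)\le c.$$
The sublevel sets of the inner integral are compact in $\mathcal N$. Hence $(\mathcal P_l)$ is tight, and we pass to a convergent subsequence. The map $\nu\mapsto\nu_{0,t}$ changes $\mathcal P_l$ by at most $|\log t|/|I_l|$ in total variation. Thus $\mathcal P$ and $\mathcal S$ are invariant under it.

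(i) It remains to treat $t=1$. Put $f(\nu)=\min\{1,\operatorname{dist}(\nu,\mathcal S)\}$ and
$$\tilde f(\nu)=\int f(\nu_{y,1})\,e^{-\|y\|^2/2}\,\nu(dy).$$
Both functions are bounded and continuous. For every $\mu$ and $h$, by (4),
$$\int\tilde f(\mu_{x,h})\,\mu(dx)=\int f(\mu_{y,h})\int\frac{e^{-\|x-y\|^2/(2h^2)}}{U_\mu(x,h)}\,\mu(dx)\,\mu(dy)\le c\int f(\mu_{y,h})\,\mu(dy).$$
In the limit, $\int\tilde f\,d\mathcal P\le c\int f\,d\mathcal P=0$. So $\tilde f=0$ on $\mathcal S$. By continuity in $y$, $f(\nu_{y,1})=0$ for all $\nu\in\mathcal S$ and $y\in\operatorname{supp}\nu$.

(ii) Put
$$\gamma(\nu,y)=\int_0^11_{\{\|y\|\le u\}}\,|\nu(S_{y,u})-\nu(S_{0,u})|\,du,\qquad G(\nu)=\int\gamma(\nu,y)\,\nu(dy).$$
All balls involved lie in $S_{0,2}$ and so have measure at most $e^2$. If $\nu_i\to\nu$ and $y_i\to y$, then $\nu_i(S_{y_i,u})\to\nu(S_{y,u})$ for all but countably many $u$. Hence $\gamma$ is jointly continuous. It vanishes for $\|y\|\ge1$, so $G$ is bounded and continuous.

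For $0<p,q\le e^2$ we have $|p-q|\le e^4|1/p-1/q|$. Therefore, for every $\mu$ and $h$,
$$\int G(\mu_{x,h})\,\mu(dx)\le e^4\int_0^1\Delta(uh)\,du.$$
Let $\Delta_l$ be the function $\Delta$ for $\mu_l$. Lemma 3.2 and Jensen's inequality give $\langle\Delta_l\rangle_{I_l}\to0$. Since $|I_l|\to\infty$, also $\langle\Delta_l(u\,\cdot)\rangle_{I_l}\to0$ for each fixed $u$. By dominated convergence $\int G\,d\mathcal P=0$.

Consequently $\gamma(\nu,y)=0$ for all $\nu\in\mathcal S$ and $y\in\operatorname{supp}\nu$. This is the assertion for $u<1$. The invariance of $\mathcal S$ under dilations extends it to all $u$. ■

For a $k$-dimensional subspace $V$ let $\lambda_V$ be $(2\pi)^{-k/2}$ times Lebesgue measure on $V$. For $k=0$ this is the unit mass at 0.

**Lemma 3.4** *Let $\mathcal P$ be as in Lemma 3.3, and assume $\langle H_l\rangle_{I_l}\to0$. Then $\mathcal P$-almost every $\nu$ is of the form $\lambda_V$.*

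**Proof** Call $\nu\in\mathcal S$ recurrent if $\nu_{0,t_i}\to\nu$ for some sequence $t_i\to0$. By Poincaré's recurrence theorem for the map $\nu\mapsto\nu_{0,1/2}$, the recurrent measures have probability one. In particular they are dense in $\mathcal S$.

Let $\nu$ be recurrent. Every $z\in\operatorname{supp}\nu$ is the limit of points $z_i$ with $t_iz_i\in\operatorname{supp}\nu$. Hence $0\in\operatorname{supp}\nu$, and for every linear map $\ell$,
$$\ell(y)=O(\|y\|^2)\ \text{ as }y\to0\text{ in }\operatorname{supp}\nu\quad\Longrightarrow\quad\ell=0\ \text{ on }\operatorname{supp}\nu.\tag{9}$$

Define two continuous functions on $\mathcal N$ by
$$b(\nu)=\int z\,e^{-\|z\|^2/2}\,\nu(dz),\qquad\Sigma(\nu)=\int zz^Te^{-\|z\|^2/2}\,\nu(dz).$$
The function $U_\nu$ is smooth, and
$$\nabla_yU_\nu(y,1)=U_\nu(y,1)\,b(\nu_{y,1}),\qquad\nabla_y^2U_\nu(0,1)=\Sigma(\nu)-\mathrm{Id},\qquad t\,\partial_t\log U_\nu(y,t)=\operatorname{tr}\Sigma(\nu_{y,t}).$$
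Moreover $U_\nu(y,t)=\int_0^\infty ut^{-2}e^{-u^2/(2t^2)}\nu(S_{y,u})\,du$. So Lemma 3.3 (ii) gives, for $\nu\in\mathcal S$ and $y\in\operatorname{supp}\nu$,
$$|U_\nu(y,t)-U_\nu(0,t)|\le\frac{\|y\|^2}{2t^2}\,\nu(S_{0,2\|y\|}).\tag{10}$$

*First order.* Let $\nu$ be recurrent. By (10) with $t=1$ and Taylor's formula, $b(\nu)^Ty=O(\|y\|^2)$ on the support. By (9), $b(\nu)^Tz=0$ for all $z\in\operatorname{supp}\nu$. Integrating against $e^{-\|z\|^2/2}\nu(dz)$ gives $b(\nu)=0$. By density, $b=0$ on all of $\mathcal S$. Lemma 3.3 (i) now shows that $\nabla_yU_\nu(y,1)=0$ for all $\nu\in\mathcal S$ and all $y\in\operatorname{supp}\nu$.

*Second order.* Let $\nu$ be recurrent, and let $V$ be the linear span of its support. Taylor's formula for the gradient gives $(\Sigma(\nu)-\mathrm{Id})y=O(\|y\|^2)$ on the support. By (9), $\Sigma(\nu)$ is the identity on $V$. It vanishes on $V^\perp$, so $\Sigma(\nu)^2=\Sigma(\nu)$. By density, $\Sigma$ is an orthogonal projection on all of $\mathcal S$.

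*Conclusion.* Keep $\nu$ recurrent, put $k=\dim V$, and let $y\in\operatorname{supp}\nu$. Since $0\in\operatorname{supp}\nu$, the support of $\nu_{y,t}$ also spans $V$. By Lemma 3.3 (i), $\Sigma(\nu_{y,t})$ is the projection onto $V$ and has trace $k$. Thus $U_\nu(y,t)=t^kU_\nu(y,1)$, and this applies also to $y=0$. Letting $t\to\infty$ in (10) gives $U_\nu(y,1)=1$. Therefore
$$U_\nu(y,t)=t^k=U_{\lambda_V}(y,t)\qquad(t>0).$$
By uniqueness of Laplace transforms, $\nu(S_{y,r})=\lambda_V(S_{y,r})$ for all $y\in\operatorname{supp}\nu$ and $r>0$. By the differentiation theorem for Radon measures ([13], Theorem 2.12), $\nu$ is the restriction of $\lambda_V$ to $\operatorname{supp}\nu$. The two measures agree on all balls $S_{0,r}$, so $\nu=\lambda_V$. ■

**Proof of Theorem 3.1** (a) Let $x\in S^*$ and $\sqrt{\alpha(x,2h)}<\eta<1/4$. Choose $V$, of dimension $k$, with $\mathcal W_1(\pi_{x,2h},\pi_V)<\eta^2$. Testing with cutoff functions of Lipschitz constant $1/\eta$ gives, for all $z$,
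$$\pi_{x,2h}(S_{0,1/2})\ge(\tfrac12-\eta)^k-\eta,\qquad\pi_{x,2h}(S_{z,1/2})\le(\tfrac12+\eta)^k+\eta.$$
Since $S_{y,h}\subset S_{x,2h}$ for $y\in S_{x,h}$, we obtain
$$D_h(x)\ge\frac{\mu(S_{x,h})}{\sup_{y\in S_{x,h}}\mu(S_{y,h})}\ge1-c\eta.$$
So $(1-D_h(x))_+\le c\sqrt{\alpha(x,2h)}$. This bound is trivial if $\alpha(x,2h)\ge1/16$. By (5) and $\int D_h\,d\mu=1$,
$$H(h)\le\kappa\int|D_h-1|\,d\mu=2\kappa\int(1-D_h)_+\,d\mu\le c\sqrt{\bar\alpha(2h)}.$$

(b) Suppose the assertion fails. Then there are $\mu_l$ and $I_l$ with $|I_l|\to\infty$, $\langle H_l\rangle_{I_l}\to0$ and $\langle\bar\alpha_l\rangle_{I_l}>\epsilon$.

For $\nu\in\mathcal N$ let $\alpha^*(\nu)$ be the $\mathcal W_1$-distance from the normalized restriction of $\nu$ to $S_{0,1}$ to the set of all $\pi_V$. Put $\alpha^*(\nu)=1$ if $\nu(S_{0,1})=0$. This function is bounded. It is zero and continuous at each $\lambda_V$, because the unit sphere is a $\lambda_V$-null set. By Lemmas 3.3 and 3.4, along a subsequence,
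$$\langle\bar\alpha_l\rangle_{I_l}=\int\alpha^*\,d\mathcal P_l\to0,$$
a contradiction. ■

A Borel set $\mathcal H\subset(0,1]$ has logarithmic density one if $\langle1_{\mathcal H}\rangle_{[a,1]}\to1$ as $a\to0$.

**Corollary 3.5** *For a compactly supported design $\mu$ the following are equivalent.*

*(i) $\mu$ is flat at almost all scales.*

*(ii) There is a set $\mathcal H$ of logarithmic density one such that, for inner weights (K), $\mathcal V_n\to\int\tau^2d\mu$ for every bounded $Y$ and all $g_n\to0$ and $h_n\in\mathcal H$ satisfying (3).*

**Proof** By Theorem 3.1 and the Koopman–von Neumann lemma, (i) holds if and only if $H(h)\to0$ as $h\to0$ along some set of logarithmic density one. So (i) implies (ii) by Theorem 2.1.

Conversely, let $Y$ be uniform on $\{0,2\}$ and independent of $X$. Then $\tau^2=0$ and $\mathcal V_n=4H(h_n)+o(1)$. Suppose that $H$ does not tend to zero along $\mathcal H$. Choose $h_n\in\mathcal H$ with $\inf_nH(h_n)>0$, tending to zero so slowly that $nh_n^d\to\infty$. With $g_n=\sqrt{h_n}$ this contradicts (ii). ■

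The design is called (Ahlfors) $s$-regular, with $s>0$ and constant $C$, if
$$C^{-1}r^s\le\mu(S_{x,r})\le Cr^s\qquad(x\in S^*,\ 0<r\le1).$$

**Corollary 3.6** *(a) Suppose that $\mu$ is carried by countably many disjoint Borel sets, each of which is a point or a subset of a $C^1$-submanifold on which $\mu$ has a density with respect to surface measure. Then $H(h)\to0$ as $h\to0$. This includes every $\mu$ with a Lebesgue density.*

*(b) Let $\mu$ be $s$-regular, where $s$ is not an integer. There are $\delta>0$ and $\Lambda<\infty$, depending only on $d,s,C$, such that $\langle H\rangle_I>\delta$ for all $I\subset(0,1]$ with $|I|\ge\Lambda$.*

**Proof** (a) By the Lebesgue–Besicovitch differentiation theorem, $\alpha(x,h)\to0$ for $\mu$-almost all $x$. Apply Theorem 3.1 (a).

(b) For $x\in S^*$ and $h,r\le1$ we have $C^{-2}r^s\le\pi_{x,h}(S_{0,r})\le C^2r^s$. No sequence of distributions with this property converges to some $\pi_V$, since $\pi_V(S_{0,r})=r^k$ with $k\ne s$. The set of all $\pi_V$ is compact. Hence $\alpha(x,h)$ is bounded below by a positive constant depending on $d,s,C$. Apply Theorem 3.1 (b). ■

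The largest possible hubness has the order of the packing number in (5).

**Proposition 3.7** *Every compactly supported design satisfies $H(h)\le\kappa-1$. For every $d$ there are an Ahlfors regular design and $\lambda\in(0,1)$ with*
$$H(\lambda^l)=\frac{\kappa(\kappa-1)^2}{4(\kappa+1)^2}\qquad(l=0,1,2,\dots).$$

**Proof** The upper bound follows from $\int D_h^2\,d\mu\le\kappa\int D_h\,d\mu=\kappa$.

Shrinking an optimal configuration slightly, choose $z_1,\dots,z_\kappa$ with $0<\|z_i\|<1<\|z_i-z_j\|$ for $i\ne j$, and put $z_0=0$. Let $X=\sum_{l\ge0}\lambda^lz_{\xi_l}$, with independent digits $\xi_l$ uniform on $\{0,\dots,\kappa\}$. For small $\lambda$ this is a self-similar distribution with disjoint pieces and equal weights, so it is regular.

For small $\lambda$, two points of the support have distance at most $\lambda^l$ exactly when their digits agree before position $l$, and at position $l$ the digits agree or one of them is 0. Hence $D_{\lambda^l}(X)$ equals $\frac1{\kappa+1}+\frac\kappa2$ if $\xi_l=0$, and $\frac1{\kappa+1}+\frac12$ otherwise. The variance of this variable is the stated value. ■

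**Remark 3.1** Let $m_3=0$, and compare the kernel plug-in estimate with $\hat\sigma_n^2$, which uses the true $m$ (Remark 2.1). For $d=1$ we have $\kappa=2$ and so $(D_h-1)^2\le1$. The plug-in estimate then never has the larger asymptotic variance. For $d\ge3$ we have $\kappa\ge12$, and the value in Proposition 3.7 exceeds 2. With constant nonzero $m$ and $\sigma^2$ and bandwidths of the form $\lambda^l$, the plug-in estimate then has the larger asymptotic variance. The value in Proposition 3.7 grows exponentially in $d$, as $\kappa_d$ does.

## 4 The $L_2$-Risk for Regular Designs

For regular designs the hubness affects the risk itself, at the order of the usual rate of convergence. Put
$$R_n=\boldsymbol E\int(\sigma_n^2-\sigma^2)^2d\mu,\qquad\tilde R_n=\boldsymbol E\int(\tilde\sigma_n^2-\sigma^2)^2d\mu.$$

**Theorem 4.1** *Let $Y$ be bounded, let $\mu$ be $s$-regular, and let $m$ and $\sigma^2$ be Lipschitz continuous. Use inner weights (K), and instead of (3) assume*
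$$g_n\asymp n^{-1/(s+2)},\qquad h_n/g_n\to0,\qquad nh_n^sg_n\to\infty.$$
*Then $\tilde R_n=O(n^{-2/(s+2)})$ and*
$$R_n=\tilde R_n+\frac4n\,\boldsymbol E\int\frac{m^2(x)\sigma^2(x)(D_{h_n}(x)-1)^2}{\mu(A_n(x))}\,\mu(dx)+o\big(n^{-2/(s+2)}\big).\tag{11}$$
*If moreover $\inf_{S^*}m^2\sigma^2>0$, then $R_n-\tilde R_n=o(n^{-2/(s+2)})$ holds if and only if $H(h_n)\to0$. (Excess risk of the plug-in step)*

**Proof** Write $g=g_n$ and $h=h_n$, and note that $g^2\asymp1/(ng^s)\asymp n^{-2/(s+2)}$. By regularity, at most $cg^{-s}$ cells meet $S^*$, and each has measure at most $cg^s$. Also $q_n\le C/(nh^s)\to0$. So Lemmas 2.2 and 2.3 apply, and in the definition of $p_A$ we may and do replace $T_i$ by $D_h(X_i)$. We split both risks into squared bias and variance given $\mathcal X_n$.

*Bias.* On empty cells the two estimates coincide. On the other cells the bias of $\tilde\sigma_n^2$ is at most $cg$, and the two biases differ by at most
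$$B_n=\max_i\Big|m^2(X_i)-\bar m_i^2-\sum_jW_{ij}^2\sigma^2(X_j)\Big|\le c\Big(h+\max_i\frac1{n_i}\Big).$$
By Chernoff's bound, $\min_in_i\ge nh^s/(4C)$ outside an event of probability at most $ne^{-cnh^s}$. Since $nh^sg\to\infty$ and $h=o(g)$, we get $\boldsymbol EB_n^2=o(g^2)$. Thus the expected integrated squared biases differ by $o(g^2)$.

The empty cells have expected total measure $O(1/(ng^s))$. For every cell, by [6], Lemma 4.1,
$$\boldsymbol E\{\mu(A)1_{\{N_A>0\}}/N_A\,|\,\zeta\}\le2/n.\tag{12}$$
Together with the bias bound this gives $\tilde R_n=O(g^2)$.

*Variance.* The middle term in (11) equals $\boldsymbol E\sum_Ap_A/(n^2\mu(A))$, where the sum is over the cells of positive measure. It remains to show
$$\boldsymbol E\sum_A\Big(\frac{\mu(A)(v_A-\tilde v_A)}{N_A^2}-\frac{p_A}{n^2\mu(A)}\Big)=o(g^2).\tag{13}$$
Fix $\eta\in(0,1)$. Call a cell good if its concentric cube of side length $(1-\eta)g$ meets $S^*$. Call it bad if it meets $S^*$ but is not good.

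Let $\varphi(t)$ be the volume of $S^*+[0,t]^d$. Then $\varphi(g)\le cg^{d-s}$ and $\varphi((1-\eta)g)\ge(1-\eta)^d\varphi(g)$. The second inequality is Kneser's for cubes. For $d=1$ it holds because each component of $S^*+[0,(1-\eta)g]$ has length at least $(1-\eta)g$ and grows by $\eta g$. For general $d$ apply this in one coordinate at a time. The expected number of bad cells is therefore
$$g^{-d}\big(\varphi(g)-\varphi((1-\eta)g)\big)\le c\eta g^{-s}.$$
By (12) and Lemma 2.3, the bad cells contribute at most $c\eta g^2$ to each of the two parts of (13).

A good cell contains a ball of radius $\eta g/4$ centered in $S^*$, so $\mu(A)\ge c_\eta g^s$ with $c_\eta>0$. By Chernoff's bound, $|N_A/(n\mu(A))-1|\le\sqrt g$ for all good cells, outside an event whose probability is smaller than any power of $n$. On that event the sum over the good cells is bounded. Hence the good cells contribute to (13) at most
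$$\frac{c}{c_\eta n^2g^s}\Big(\boldsymbol E\sum_A|v_A-\tilde v_A-p_A|+n\sqrt g\Big)+o(g^2)=o(g^2).$$
Letting $\eta\to0$ proves (13), and hence (11).

The same splitting bounds the middle term in (11) by $cg^2(H(h)/c_\eta+\eta)$. If $\inf_{S^*}m^2\sigma^2>0$, this term is at least a positive multiple of $g^2H(h)$, because $\mu(A)\le cg^s$. This gives the last assertion. ■

**Corollary 4.2** *Let $(X,Y)$ and $g_n$ be as in Theorem 4.1, with $\inf_{S^*}m^2\sigma^2>0$, and suppose that $s$ is not an integer. Fix $\beta$ with $\frac1{s+2}<\beta<\frac{s+1}{s(s+2)}$. Then for Lebesgue almost all $\theta>0$, the inner bandwidths $h_n=\theta n^{-\beta}$ give*
$$\limsup_{n\to\infty}n^{2/(s+2)}(R_n-\tilde R_n)>0.$$

**Proof** These bandwidths satisfy the conditions of Theorem 4.1. If the assertion fails, the lower bound at the end of the preceding proof shows that $H(e^{-u}n^{-\beta})\to0$ for all $u$ in a bounded Borel set $J$ of positive measure.

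The function $\psi(t)=\int_JH(e^{-t-u})\,du$ is uniformly continuous, being the convolution of a bounded and an integrable function. It satisfies $\psi(\beta\log n)\to0$. The gaps between the points $\beta\log n$ tend to zero, so $\psi(t)\to0$ as $t\to\infty$. Averaging over $t$ gives $\langle H\rangle_{[a,1]}\to0$, which contradicts Corollary 3.6 (b). ■

**Remark 4.1** Theorem 2.1 covers nearest neighbor weights in the inner step, but the geometric characterization is proved only for the naive kernel. We do not know whether it extends to nearest neighbors or to other kernels. The case of comparable inner and outer bandwidths is not treated here.
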